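# Optimal Evidence Against the Weak Null for Bounded Forecast Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we wish to show that one forecaster has outperformed another on average, without modeling the data. Choe and Ramdas (2024) formalized this as a test of the *weak null*, which says that the running average of conditional expected score differentials never becomes positive. We determine how much evidence any e-process can collect against this null. We assume that score differentials are bounded and that, in each nontrivial round, the first forecaster has a worst outcome on which it strictly loses.

Under an arbitrary dependent and nonstationary law, the largest attainable log-evidence at time $t$ is an explicit functional $J_t$ of the conditional outcome laws. This holds up to a factor $1\pm\eta$ and an additive term polylogarithmic in $t$ and in the reciprocal of the smallest worst-case loss. An explicit mixture of bets with decreasing rates attains this value, less the log-loss regret of a working model. The mixture is valid whether or not the model is correct.

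When forecasts, side information and outcomes take finitely many values, we also prove an approximate complete class theorem. Every e-process is dominated on every path by a mixture of decreasing bets, up to a factor $\exp\{O(t^{1/3}\log^{4/3}t)\}$, and the exponent $1/3$ cannot be lowered. In that setting, a single e-process has the optimal growth rate against every stationary ergodic alternative.

## 1 Introduction

Two forecasters are scored on the same sequence of events. Let $\delta_t$ be the conditional expected advantage of the first forecaster in round $t$, and let $\Delta_t=t^{-1}\sum_{i\le t}\delta_i$. The *strong null* says that $\delta_t\le0$ for all $t$. The *weak null* says only that $\Delta_t\le0$ for all $t$. Choe and Ramdas (2024) argue that the weak null is the relevant one for unrelated forecasters, since even a poor forecaster may be better on some days. They construct an e-process for it.

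As an illustration, suppose that the score differentials are independent signs $\pm1$ and that the advantage fades over time. Table 1 compares their e-process with the best possible one.

| Advantage $\delta_t$ | Optimal log-evidence | Log-evidence of the Choe–Ramdas e-process, any tuning |
|---|---|---|
| $t^{-1/4}$ | $t^{1/2}$ | at most $0.89\,t^{1/2}$ |
| $t^{-0.45}$ | $5\,t^{0.1}$ | at most $1.66\,t^{0.1}$ |
| $(t\log t)^{-1/2}$ | $\frac12\log\log t$ | bounded above |

*Table 1: Leading-order evidence against the weak null as $t\to\infty$. See Section 5.3.*

In the last row the weak null can be rejected with probability one, although $\Delta_t$ is smaller than the standard error $t^{-1/2}$. How much evidence is available in general? Which procedures collect it? Could a quite different kind of e-process do better?

For the strong null, such questions are solved one round at a time. The weak null couples the rounds: Reality can save up a deficit and spend it later, and the statistician never observes the savings.

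Our answer uses a *response curve* $m_i(u)$ for each round. This is the mean that Reality would select if it paid relative entropy for departing from the true conditional law and paid $u$ per unit of mean. We show that the attainable log-evidence is

$$
J_t=\int_0^\infty\ \max_{0\le s\le t}\ \sum_{i=1}^s m_i(u)\,du. \tag{1}
$$

All results assume bounded scores with an attained worst outcome (Assumption 1).

- **Optimal growth (Theorem 1).** Under any law, no e-process has log-evidence above $(1+\eta)J_t$, up to logarithmic terms. An explicit e-process reaches $(1-\eta)J_t$, up to the same terms and the regret of its working model.
- **Second-order optimality (Theorem 2).** Apart from that regret, this e-process trails any competitor by at most $t^{1/3}$ in log-evidence, up to logarithmic factors.
- **Completeness (Theorems 3 and 4).** In finite games, mixtures of decreasing bets dominate every e-process on every path up to a loss of this order. The exponent $1/3$ is sharp.

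Sections 2 and 3 cover earlier work and definitions. Section 4 states the main results. Section 5 applies them to independent, stationary and fading alternatives, and Section 6 discusses their limits. Proofs are in Appendices A–C.

## 2 Related Work

**Sequential Forecast Comparison.** The estimand $\Delta_t$ appears in Lai et al. (2011). Henzi and Ziegel (2022) give growth-optimal bets against the strong null. Choe and Ramdas (2024) test the weak null using the empirical Bernstein supermartingales of Howard et al. (2021), and Arnold et al. (2024) use those tests to build model confidence sets. Mineiro (2022) sharpens the underlying supermartingale by retaining a linear factor in place of its exponential lower bound. Our one-round bet is his. These constructions for running averages mix over rates that are constant in time. We know of no earlier result that identifies the optimal growth against the weak null for general alternatives, or that describes all of its e-processes.

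**Optimal and Complete Classes of E-Processes.** At a fixed horizon, a log-optimal e-variable exists for any null and any simple alternative (Grünwald et al., 2024; Larsson et al., 2025). These variables can be mixed over horizons (Ramdas and Wang, 2025; Corenflos, 2026). That theory leaves the optimal variable and its growth to be computed for each null. Ram and Ramdas (2026) and Degenne and Serré (2026) characterize optimal rates for IID models. Clerico (2026) proves an exact complete class theorem for constraints on each conditional law separately, such as strong nulls: every e-process is dominated by a predictable product of affine one-round e-variables. Such products are test supermartingales, which can be powerless for the weak null (Section 4.1). Testing exchangeability has the same feature (Ramdas et al., 2022).

**Tools.** Lemma 1 is a Lagrangian form of the duality of Honda and Takemura (2010). The blocks in Proposition 2 are the usual ones from isotonic optimization (Barlow et al., 1972). Cube-root terms from approximating monotone sequences also occur in online isotonic regression (Kotłowski et al., 2016). Our main step is to approximate the optimal rates by a short description that serves both players: it defines a valid bet and a null law that nearly match. The lower bound on completeness requires a separate construction.

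## 3 Preliminaries

### 3.1 E-Processes

An *e-process* for a null hypothesis is a nonnegative process $(E_t)$, adapted to the observations, with $\mathbb E[E_\tau]\le1$ under every null model and for every bounded stopping time $\tau$. Stopping at the first crossing gives Ville's inequality, $\mathbb P(\exists t:E_t\ge1/\alpha)\le\alpha$. Conversely, a level-$\alpha$ sequential test that rejects at time $\tau$ gives the e-process $\mathbf 1\{\tau\le t\}/\alpha$. Upper bounds for e-processes therefore apply to all sequential tests.

### 3.2 Score Differentials

A *context* $z\in\mathcal Z$ consists of the two forecasts and any side information. An outcome is $y\in\mathcal Y$. Both spaces are standard Borel. The score differential is a measurable function $d(z,y)$, typically $S(p,y)-S(q,y)$ for a positively oriented score $S$.

**Assumption 1.** We have $|d|\le1$. The minimum $\underline d(z)=\min_y d(z,y)$ is attained at a measurable $y_*(z)$. For each $z$, either $\underline d(z)<0$ or $d(z,\cdot)\equiv0$.

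This assumption is in force throughout. After rescaling, it holds for every bounded strictly proper score on finitely many outcomes. It also covers the model in which only boundedness is known, namely $\mathcal Y=[-1,1]$ and $d(z,y)=y$. We call the game *finite* if $\mathcal Z$ and $\mathcal Y$ are finite. The *sign game* has one context, $\mathcal Y=\{-1,1\}$ and $d=y$.

Error terms will involve

$$
c_t=\min\big(\{1\}\cup\{|\underline d(z_i)|:i\le t,\ \underline d(z_i)<0\}\big),\qquad \ell_t=\log(3t/c_t).
$$

In a finite game, $\ell_t=\log t+O(1)$. The letter $C$ denotes an absolute constant that may change between occurrences. "Decreasing" is meant in the weak sense.

## 4 Optimal Evidence Against the Weak Null

### 4.1 The Game and the Null

In round $t$, the context $z_t$ is announced and then $y_t$ is revealed. Write $x_t=d(z_t,y_t)$, and let $\mathcal F_t$ be generated by the first $t$ rounds. A quantity for round $t$ is *predictable* if it is a function of the earlier rounds and $z_t$.

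A *null model* is a probability space with a filtration $(\mathcal G_t)$ such that $z_t$ is $\mathcal G_{t-1}$-measurable, $y_t$ is $\mathcal G_t$-measurable, and

$$
\sum_{i\le t}\delta_i\le0\ \text{ for all }t,\text{ almost surely},\qquad \delta_i=\mathbb E[x_i\mid\mathcal G_{i-1}].
$$

The filtration may contain hidden information. Our e-processes are valid for all such filtrations and their stopping times. Our upper bounds use only null models without hidden information. The results therefore hold under either convention.

No single supermartingale can test this null in the sign game. For $t\ge3$, take independent signs with mean $-1/2$ before round $t$, mean $+1$ or $-1$ in round $t$, and mean $-1$ afterwards. Both laws are null, and both give positive probability to every history of length $t-1$. A supermartingale under all null laws thus cannot increase after round two.

### 4.2 Warmup: Decreasing Bets

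A *decreasing bet* is a process

$$
B_t=\prod_{i=1}^t e^{\lambda_i\gamma_i}\{1+\lambda_i(x_i-\gamma_i)\}. \tag{2}
$$

Here the rates $\lambda_1\ge\lambda_2\ge\dots\ge0$ and the centers $\gamma_i\in[-1,1]$ are predictable, and $\lambda_i(\gamma_i-\underline d(z_i))\le1$. Each factor is a nonnegative tangent line to $x\mapsto e^{\lambda_i x}$.

**Proposition 1.** *Every decreasing bet, and every mixture of decreasing bets, is an e-process for the weak null.*

*Proof.* The $i$th factor has conditional mean at most $e^{\lambda_i\delta_i}$. So $B_t\exp(-\sum_{i\le t}\lambda_i\delta_i)$ is a nonnegative supermartingale. Under the null it dominates $B_t$, because

$$
\sum_{i\le t}\lambda_i\delta_i=\lambda_t\,t\Delta_t+\sum_{i<t}(\lambda_i-\lambda_{i+1})\,i\Delta_i\le0.\qquad\square \tag{3}
$$

For a constant rate $\lambda<1/2$, the inequality of Fan et al. (2015) shows that (2) dominates the integrand of the Choe–Ramdas e-process

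$$
E_t^{\rm CR}=\int\exp\Big\{\lambda\sum_{i\le t}x_i-\psi(\lambda)\sum_{i\le t}(x_i-\gamma_i)^2\Big\}\,dF(\lambda), \tag{4}
$$

where $\psi(\lambda)=\{-\log(1-2\lambda)-2\lambda\}/4$.

### 4.3 Response Curves and the Evidence Functional

Fix a context $z$ and an outcome law $Q$. Write $x=d(z,y)$ and $\mu(P)=\mathbb E_P[x]$. The *response curve* is defined by $m(0)=\mu(Q)$ and

$$
m(\lambda)=\frac1\lambda-\inf\Big\{\kappa>-\underline d:\ \mathbb E_Q\frac1{x+\kappa}\le\lambda\Big\},\qquad\lambda>0. \tag{5}
$$

**Lemma 1 (One round).** *For each $\lambda\ge0$, the function $w_\lambda=1+\lambda(x-m(\lambda))$ is nonnegative on $\mathcal Y$. There is a law $P_\lambda$ with $Q=w_\lambda P_\lambda$ and $\mu(P_\lambda)=m(\lambda)$. With $k(\lambda)=\mathrm{KL}(Q\|P_\lambda)$,*

$$
\min_P\{\mathrm{KL}(Q\|P)+\lambda\mu(P)\}=k(\lambda)+\lambda m(\lambda)=\int_0^\lambda m(u)\,du. \tag{6}
$$

*The curve $m$ is continuous and decreasing. For $0<\lambda\le\lambda'$,*

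$$
m(\lambda)\le\underline d+1/\lambda,\qquad m(\lambda)-m(\lambda')\le1/\lambda-1/\lambda'. \tag{7}
$$

Now let $Q$ be any law for the whole sequence. Let $Q_i$ be the conditional law of $y_i$ given the past and $z_i$, and let $m_i,k_i,w_{i,\lambda},P_{i,\lambda},\mu_i$ be the corresponding predictable objects. Define $J_t$ by (1).

**Proposition 2 (Meaning of $J_t$).** *On every path,*

$$
J_t=\min\Big\{\sum_{i\le t}\mathrm{KL}(Q_i\|P_i):\ \sum_{i\le s}\mu_i(P_i)\le0\text{ for all }s\le t\Big\}. \tag{8}
$$

The minimum in (8) is taken in hindsight, knowing all of $Q_1,\dots,Q_t$. The minimizer generally depends on the future, so it defines neither a null model nor a legal bet. Our main result says that both players can nevertheless do almost as well as hindsight.

### 4.4 Main Result: Optimal Growth Under Every Law

The statistician chooses a *working model*, meaning predictable outcome laws $\hat Q_i$, with response curves $\hat m_i$. Any learning algorithm may supply these.

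We fix a prior $\pi$ on decreasing rate sequences $\boldsymbol\lambda$. Draw $N\ge1$ with probability $2^{-N}$. Draw integers $a_j,b_j,n_j$ for $j\le N$ independently, giving each value $v\ge1$ probability $1/(v(v+1))$. Sort the ratios $a_j/b_j$ in decreasing order, use the $j$th for $n_j$ rounds, and use rate zero afterwards. Define

$$
E_t^\star=\sum_{\boldsymbol\lambda}\pi(\boldsymbol\lambda)\prod_{i\le t}e^{\lambda_i\hat m_i(\lambda_i)}\{1+\lambda_i(x_i-\hat m_i(\lambda_i))\}. \tag{9}
$$

By Lemma 1 and Proposition 1, this is an e-process for every working model. When the true law satisfies $Q_i\ll\hat Q_i$, the model's log-loss regret is

$$
\mathrm{Reg}_t=\sum_{i\le t}\log\frac{dQ_i}{d\hat Q_i}(y_i).
$$

**Theorem 1 (Optimal growth).** *Let $Q$ be any law with $Q_i\ll\hat Q_i$ for all $i$. Let $E$ be any e-process for the weak null, and let $\eta,\beta\in(0,1)$. With $Q$-probability at least $1-\beta$, for all $t\ge1$,*

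$$
\log E_t\le(1+\eta)J_t+\rho_t
\qquad\text{and}\qquad
\log E_t^\star\ge(1-\eta)J_t-\mathrm{Reg}_t-\rho_t,
$$

*where $\rho_t=C\eta^{-2}\ell_t\{\ell_t^2+\log(1/\beta)\}$.*

The upper bound holds for every $Q$, since we may take $\hat Q_i=Q_i$. On the event that $J_t/\ell_t^3\to\infty$ and $\mathrm{Reg}_t\le o(J_t)$, we get almost surely

$$
\limsup_t\frac{\log E_t}{J_t}\le1=\lim_t\frac{\log E_t^\star}{J_t}.
$$

Up to the stated errors, no level-$\alpha$ test rejects before $J_t$ reaches $\log(1/\alpha)$, and the test based on $E^\star$ rejects by then.

Comparing the two processes directly gives a finer bound, because their random fluctuations cancel.

**Theorem 2 (Second-order optimality).** *In the setting of Theorem 1, with $Q$-probability at least $1-\beta$, for all $t\ge1$,*

$$
\log E_t\le\log E_t^\star+\mathrm{Reg}_t+C\big(t^{1/3}\ell_t^{4/3}+\ell_t^2\big)+\log(1/\beta).
$$

### 4.5 An Approximate Complete Class and Its Sharp Exponent

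The next statement involves no alternative and no exceptional event.

**Theorem 3 (Approximate completeness).** *Consider a finite game, an e-process $E$ for the weak null, and $\eta\in(0,1)$. There is a countable mixture $M$ of decreasing bets such that, on every path and for every $t\ge1$,*

$$
E_t\le M_t\exp\{C_1t^{1/3}\log^{4/3}(3t)\}
\qquad\text{and}\qquad
E_t\le M_t^{1+\eta}\exp\{C_2\log^3(3t)\}.
$$

*The constant $C_1$ depends only on the smallest nonzero $|\underline d(z)|$. The constant $C_2$ depends only on this number and $\eta$.*

One might expect an exact theorem, as for the strong null, with the factor in Theorem 3 being an artifact of discretization. This is not the case.

**Theorem 4 (The exponent $1/3$ is sharp).** *In the sign game, there are constants $c>0$ and $t_0$, and an e-process $E$ for the weak null, with the following property. For every $t\ge t_0$ and every mixture $M$ of decreasing bets, some path has $E_t>\exp(ct^{1/3})M_t$.*

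The e-process in this theorem also bets that the cumulative score tracks a concave curve unusually closely. It earns a fixed extra factor on each of about $t^{1/3}$ blocks.

## 5 Applications

### 5.1 Independent Alternatives

When the response curves are not random, the error terms disappear.

**Corollary 1.** *Suppose that under $Q$ the contexts are nonrandom and the outcomes are independent.*

1. *For each $n$, the maximum of $\mathbb E_Q\log E_n$ over all e-processes equals $J_n$. A single decreasing bet attains it.*
2. *If $\sup_nJ_n<\infty$, then every e-process is $Q$-almost surely bounded.*
3. *If $J_n\to\infty$ and $\inf_tc_t>0$, then some mixture of decreasing bets tends to infinity $Q$-almost surely.*

### 5.2 Stationary Ergodic Alternatives

For a stationary law, let $\bar m$ be the response curve computed from the infinite past and the current context.

**Corollary 2.** *In a finite game, there is one working model such that, for every stationary ergodic law $Q$ of $(z_t,y_t)$,*

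$$
\frac1t\log E_t^\star\longrightarrow\Gamma(Q):=\int_0^\infty\big(\mathbb E_Q\bar m(u)\big)_+\,du\qquad Q\text{-almost surely}.
$$

*Every e-process satisfies $\limsup_tt^{-1}\log E_t\le\Gamma(Q)$ almost surely.*

The corresponding quantity for the strong null is the expected one-round divergence from that null. By Proposition 2 with $t=1$, it equals $\int_0^\infty\mathbb E_Q[\bar m(u)_+]\,du$. Passing to the weak null therefore moves the expectation inside the positive part. This costs nothing exactly when, for almost every $u$, the variable $\bar m(u)$ does not take both signs with positive probability.

### 5.3 A Fading Advantage

We now verify Table 1. Let the $x_t$ be independent signs with means $\delta_t\downarrow0$. Then $m_i(\delta_i)=0$, so (10) below, with $\lambda_i=\delta_i$, gives $J_t=\sum_{i\le t}k_i(\delta_i)$. In all three rows, $J_t\sim\frac12\sum_{i\le t}\delta_i^2$. The optimal bet is $\prod_{i\le t}(1+\delta_ix_i)$, and its logarithm is almost surely asymptotic to $J_t$ by Kolmogorov's strong law.

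For (4), put $S_t=\sum_{i\le t}x_i$ and $\hat V_t=\sum_{i\le t}(x_i-\gamma_i)^2$. For any predictable centers, the martingale strong law gives $\liminf\hat V_t/t\ge1$. Since $\psi(\lambda)\ge\lambda^2/2$, we have $\log E_t^{\rm CR}\le S_t^2/(2\hat V_t)$. If $\delta_t=t^{-a}$ with $0<a<1/2$, then $S_t\sim t^{1-a}/(1-a)$, and so

$$
\limsup_t\frac{\log E_t^{\rm CR}}{J_t}\le\frac{1-2a}{(1-a)^2}.
$$

This efficiency tends to zero as $a\uparrow1/2$.

Finally, let $\delta_t=(t\log t)^{-1/2}$ for large $t$. Eventually $S_t\le2\sqrt{t\log\log t}$ and $\hat V_t\ge t/2$. The integrand of (4) is then at most one for $\lambda\ge8\sqrt{\log\log t/t}$. For smaller $\lambda$, it equals $e^{\lambda t\Delta_t}$ times a nonnegative $Q$-supermartingale, and $\lambda t\Delta_t\to0$ uniformly. The $F$-mixture of these supermartingales is almost surely bounded. Hence so is $E_t^{\rm CR}$, for every $F$.

## 6 Extensions and Discussion

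**On what a rejection means.** Rejecting the weak null at time $t$ supports the claim that $\Delta_s>0$ for some $s\le t$. A decreasing bet pools evidence across these times, which is the source of its gain in Table 1. It does not certify the sign of the current $\Delta_t$. A confidence sequence remains the tool for that question.

**Other running averages.** The proofs use only Assumption 1. They apply equally to the hypothesis that a bounded risk, or a miscoverage rate, stays below a target on running average.

**What remains open.** Theorems 3 and 4 differ by a logarithmic factor in the exponent, and we prove pathwise completeness only for finite games. For dependent alternatives, Theorem 1 does not decide consistency when $J_t=O(\ell_t^3)$. We have not optimized constants or computation, although every finite partial sum of (9) is valid. Several simultaneous running-average constraints, as arise with more than two forecasters, would need a new approximation argument.

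## Appendix A: Main Proofs

### A.1 Proof of Lemma 1

For $\lambda=0$, take $P_0=Q$. For $\lambda>0$, let $\kappa(\lambda)$ be the infimum in (5), so that $w_\lambda=\lambda(x+\kappa(\lambda))\ge0$. Monotone convergence gives $\mathbb E_Q[1/w_\lambda]\le1$. If $\kappa(\lambda)>-\underline d$, continuity gives equality. If $\kappa(\lambda)=-\underline d$, then $w_\lambda(y_*)=0$. In both cases

$$
P_\lambda=w_\lambda^{-1}Q+\big(1-\mathbb E_Q[1/w_\lambda]\big)\,\mathrm{Dirac}(y_*)
$$

is a probability law with $Q=w_\lambda P_\lambda$. Integrating this identity gives $\mu(P_\lambda)=m(\lambda)$.

For any $P$, Jensen's inequality gives

$$
k(\lambda)=\mathbb E_Q\log w_\lambda\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pw_\lambda\le\mathrm{KL}(Q\|P)+\lambda(\mu(P)-m(\lambda)).
$$

This proves the first equality in (6). As a function of $\lambda$, the minimum is concave and 1-Lipschitz, vanishes at zero, and has supergradient $m(\lambda)$. So $m$ is decreasing, and the second equality follows.

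The bounds (7) hold because $\kappa$ is decreasing and at least $-\underline d$. They give continuity on $(0,\infty)$. Taking $P=Q$ in (6) shows that $k(\lambda)\le2\lambda$, so Pinsker's inequality gives continuity at zero. $\square$

The infimum in (5) may be taken over rational $\kappa$. All these objects are therefore measurable in the history.

### A.2 Proof of Proposition 2

Fix a path and a time $t$. Call a decreasing sequence $\boldsymbol\lambda$ *feasible* if $\sum_{i\le s}m_i(\lambda_i)\le0$ for all $s\le t$. Define its cost and its gap by

$$
K_t(\boldsymbol\lambda)=\sum_{i\le t}k_i(\lambda_i),\qquad G_t(\boldsymbol\lambda)=-\sum_{i\le t}\lambda_im_i(\lambda_i).
$$

Let $J'$ be the infimum in (8). For any admissible $(P_i)$, summation by parts gives $\sum\lambda_i\mu_i(P_i)\le0$. Summing (6) then yields $K_t-G_t\le J'$. If $\boldsymbol\lambda$ is feasible, the laws $P_{i,\lambda_i}$ are admissible. Hence

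$$
J'\le K_t(\boldsymbol\lambda)\le J'+G_t(\boldsymbol\lambda)\qquad\text{for feasible }\boldsymbol\lambda. \tag{10}
$$

We construct a feasible $\boldsymbol\lambda^*$ with zero gap. Let $u$ be the smallest feasible constant rate. It exists by continuity, and $u\le1/c_t$ by (7). (Rounds with $d\equiv0$ have $m_i\equiv0$.) If $u=0$, use it for all remaining rounds. Otherwise, continuity gives an $s\ge1$ with $\sum_{i\le s}m_i(u)=0$. Use rate $u$ on the *block* $1,\dots,s$, and repeat on the remaining rounds. The rate $u$ is still feasible there, so the rates decrease.

Put $a_s^*=\sum_{i\le s}m_i(\lambda_i^*)$. Then $a_s^*\le0$, with equality at the end of each block of positive rate. So $G_t(\boldsymbol\lambda^*)=0$. With $T(u)=\#\{i\le t:\lambda_i^*>u\}$, equations (6) and (10) give

$$
J'=\sum_{i\le t}\int_0^{\lambda_i^*}m_i(u)\,du=\int_0^\infty\sum_{i\le T(u)}m_i(u)\,du.
$$

It remains to check that $T=T(u)$ maximizes the partial sums in (1). We have $a_T^*=0$. For $s<T$, monotonicity gives $\sum_{s<i\le T}m_i(u)\ge a_T^*-a_s^*\ge0$. For $s>T$, it gives $\sum_{T<i\le s}m_i(u)\le a_s^*-a_T^*\le0$. Thus $J'=J_t$. $\square$

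### A.3 Feasible Rates with a Short Description

**Lemma 2.** *For every path, $t\ge1$ and $\eta\in(0,1]$, there is a sequence $\boldsymbol\lambda$, feasible through time $t$, such that*

$$
G_t(\boldsymbol\lambda)\le\min(\eta^2t,\eta J_t)+3,\qquad\log\frac1{\pi(\boldsymbol\lambda)}\le\frac{C\ell_t^2}\eta,\qquad\lambda_1\le\frac3{c_t}.
$$

*Proof.* Let $u_j=(1+\eta)^j/t$. For $j\ge1$, form the group $I_j=\{i:u_{j-1}<\lambda_i^*\le u_j\}$. At most $C\ell_t/\eta$ groups are nonempty. Each is a union of consecutive blocks of positive rate.

*Construction within a group.* Fix a group $I=I_j$ and write $v=u_{j-1}$. Start with all its rates equal to $v$, so that the responses sum to at least zero. Raise the rates continuously to $(1+\eta)v$, one block at a time from the left. At the end, the responses sum to at most zero. Stop at a moment when the sum is exactly zero, and call the resulting rates $\tilde\lambda_i$. They decrease, take at most three values, and change only at block ends.

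*Feasibility.* Across the group, $\tilde\lambda_i-\lambda_i^*$ is first nonnegative and then nonpositive. So the partial sums of $m_i(\tilde\lambda_i)-m_i(\lambda_i^*)$ first decrease and then increase, and they end at zero. They therefore lie in $[-D,0]$, where

$$
D=\sum_{i\in I}\{m_i(v)-m_i(\lambda_i^*)\}.
$$

The partial sums of $m_i(\tilde\lambda_i)$ within the group are thus nonpositive. At block ends they are at least $-D$, and at the end of the group they equal zero.

*The gap.* The rates fall by at most $\eta v$ within the group, and only at block ends. Summation by parts bounds the group's contribution to the gap by $\eta vD$. By (7), $v\{m_i(v)-m_i(\lambda_i^*)\}\le\eta$. By (6) at rate $v$ with $P=P_{i,\lambda_i^*}$, the same quantity is at most $k_i(\lambda_i^*)$. All groups together therefore contribute at most $\min(\eta^2t,\eta J_t)$.

On the remaining rounds, where $\lambda_i^*\le1/t$, use rate $1/t$. This preserves feasibility and monotonicity and adds at most one to the gap.

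*Rounding.* Round every rate $\lambda$ up to a multiple $\lambda'$ of $t^{-2}$. This also preserves feasibility and monotonicity. Since $\lambda\ge1/t$, inequality (7) gives

$$
\lambda m_i(\lambda)-\lambda'm_i(\lambda')\le(\lambda'/\lambda-1)+(\lambda'-\lambda)\le2/t.
$$

So the gap grows by at most two. The final sequence has at most $C\ell_t/\eta$ constant pieces. Each has length at most $t$ and value $a/t^2$ with $1\le a\le3t^2/c_t$. Each piece therefore contributes at most $C\ell_t$ to $\log(1/\pi)$. $\square$

### A.4 Proof of Theorem 2

For a law $Q$, define

$$
W_t(\boldsymbol\lambda)=\prod_{i\le t}w_{i,\lambda_i}(y_i),\qquad
D_t=\sum_{\boldsymbol\lambda}\pi(\boldsymbol\lambda)\frac{\mathbf 1\{\boldsymbol\lambda\text{ is feasible through }t\}}{W_t(\boldsymbol\lambda)}.
$$

The denominators are positive $Q$-almost surely.

**Lemma 3.** *For every e-process $E$ and bounded stopping time $\tau$, we have $\mathbb E_Q[E_\tau D_\tau]\le1$.*

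*Proof.* For each $\boldsymbol\lambda$, define a law $P^{\boldsymbol\lambda}$ as follows. Generate contexts with the kernels of $Q$. Draw $y_i$ from $P_{i,\lambda_i}$ until the first round in which $\sum_{j\le i}m_j(\lambda_j)>0$. From that round on, output $y_*(z_i)$. The switch is predictable, so $P^{\boldsymbol\lambda}$ is a null model.

On the event that $\boldsymbol\lambda$ is feasible through $t$, we have $dQ=W_t(\boldsymbol\lambda)\,dP^{\boldsymbol\lambda}$ on $\mathcal F_t$. Splitting over the values of $\tau$ gives $\mathbb E_Q[E_\tau D_\tau]\le\sum_{\boldsymbol\lambda}\pi(\boldsymbol\lambda)\mathbb E_{P^{\boldsymbol\lambda}}[E_\tau]\le1$. $\square$

Let $\hat Q$ be the law with the context kernels of $Q$ and the outcome kernels $\hat Q_i$. Put hats on the objects built from it. Since $dQ/d\hat Q=e^{\mathrm{Reg}_t}$ on $\mathcal F_t$, Lemma 3 gives $\mathbb E_Q[E_\tau\hat D_\tau e^{-\mathrm{Reg}_\tau}]\le1$. So with probability at least $1-\beta$,

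$$
E_t\hat D_t\le e^{\mathrm{Reg}_t}/\beta\qquad\text{for all }t.
$$

The product in (9) equals $\hat W_t(\boldsymbol\lambda)e^{-\hat G_t(\boldsymbol\lambda)}$. In both $E_t^\star$ and $\hat D_t$, keep only the term given by Lemma 2. The factors $\hat W_t$ cancel, leaving

$$
E_t^\star\hat D_t\ge\pi(\boldsymbol\lambda)^2e^{-\hat G_t(\boldsymbol\lambda)}\ge\exp(-\eta^2t-C\ell_t^2/\eta).
$$

This holds pathwise for every $\eta\in(0,1]$. Choosing $\eta=\min\{1,(\ell_t^2/t)^{1/3}\}$ proves the theorem. $\square$

### A.5 Proof of Theorem 1

We use three events, each of probability at least $1-\beta/3$.

*Concentration of the log-likelihood ratio.* Let $\phi(s)=e^s-1-s$ and $b\ge1$. For $\xi\le b$ and $|\theta|\le1/b$,

$$
\xi^2\le3b\,\phi(-\xi),\qquad\phi(\theta\xi)\le3b\theta^2\phi(-\xi). \tag{11}
$$

For $\xi\le0$, both follow from the power series. For $0\le\xi\le b$, use $\phi(-\xi)\ge\xi^2/(2+\xi)$ and $\phi(s)\le s^2$ for $|s|\le1$.

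Fix $\boldsymbol\lambda$, and take $b=\log(3+2\lambda_1)$ and $\xi=\log w_{i,\lambda_i}$. Under $Q_i$ we have $\mathbb E\xi=k_i(\lambda_i)$ and $\mathbb Ee^{-\xi}\le1$, so $\mathbb E\phi(-\xi)\le k_i(\lambda_i)$. By (11), the process $\exp\{\theta(\log W_t-K_t)-3b\theta^2K_t\}$ is a $Q$-supermartingale. Apply Ville's inequality with $\theta=\pm\eta/b$ and a union bound weighted by $\pi$. This gives, for all $t$ and $\boldsymbol\lambda$,

$$
|\log W_t-K_t|\le3\eta K_t+\frac b\eta\log\frac6{\pi(\boldsymbol\lambda)\beta}. \tag{12}
$$

*Replacing the truth by the model.* At rate $\lambda$, let $f_i=e^{\lambda m_i(\lambda)}w_{i,\lambda}$, and define $\hat f_i$ likewise. Put $r_i=dQ_i/d\hat Q_i$. Then

$$
\mathbb E_{Q_i}\frac{f_i}{\hat f_ir_i}\le\mathbb E_{\hat Q_i}\frac{f_i}{\hat f_i}\le e^{-\lambda\hat m_i(\lambda)}\,\mathbb E_{\hat P_{i,\lambda}}f_i\le1,
$$

because $\mathbb E_Pf_i\le e^{\lambda\mu_i(P)}$ for every $P$. Ville's inequality and a union bound give, for all $t$ and $\boldsymbol\lambda$,

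$$
\log\hat W_t-\hat G_t\ge\log W_t-G_t-\mathrm{Reg}_t-\log\frac3{\pi(\boldsymbol\lambda)\beta}. \tag{13}
$$

*The competitor.* Lemma 3 gives, for all $t$ and all $\boldsymbol\lambda$ feasible through $t$,

$$
\log E_t\le\log W_t+\log\frac3{\pi(\boldsymbol\lambda)\beta}. \tag{14}
$$

On the intersection of these events, choose $\boldsymbol\lambda$ by Lemma 2 at each $t$. Then $b\le2\ell_t$, and (10) gives $J_t\le K_t\le(1+\eta)J_t+3$. By (12), $|\log W_t-J_t|\le7\eta J_t+\rho_t$. Inequality (14) gives the upper bound. Inequality (13) gives the lower bound, since $E_t^\star\ge\pi(\boldsymbol\lambda)\hat W_te^{-\hat G_t}$ and $G_t\le\eta J_t+3$. Finally, replace $\eta$ by $\eta/8$ and enlarge $C$. $\square$

### A.6 Proof of Theorem 3

Replacing $E$ by $(1+E)/2$, we may assume that $E\ge1/2$. Every finite path has positive probability under some null model, so all e-processes are finite. Fix $t$. Let $\mathcal M$ be the convex set of strictly positive time-$t$ values of countable mixtures of decreasing bets. It contains every $E_t^\star$, since $\pi$ charges sequences with all rates below $1/2$.

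For a law $Q$ on paths of length $t$, use the working model $\hat Q_i=Q_i$, extended arbitrarily off the support and after time $t$. Integrating the tail bound of Theorem 2 gives

$$
\max_Q\ \inf_{M\in\mathcal M}\ \mathbb E_Q[\log E_t-\log M]\le C_1t^{1/3}\log^{4/3}(3t).
$$

The objective is continuous, linear in $Q$ on a compact simplex, and convex in $M$. By Sion's (1958) minimax theorem, we may exchange the two operations. The maximum over $Q$ is then a maximum over paths. So some $M^{(t)}\in\mathcal M$ satisfies the first claimed bound on all paths, after enlarging $C_1$.

For the second bound, choose $\eta'$ with $(1+\eta')/(1-\eta')=1+\eta$. Integrate both tail bounds of Theorem 1 at $\eta'$ and eliminate $\mathbb E_QJ_t$. This gives

$$
\mathbb E_Q[\log E_t-(1+\eta)\log E_t^\star]\le C_2\log^3(3t).
$$

The same minimax argument yields a mixture $\tilde M^{(t)}$. Finally, give each of the processes $M^{(t)}$ and $\tilde M^{(t)}$ weight $1/(2t(t+1))$. The resulting $O(\log(3t))$ losses are absorbed in the constants. $\square$

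## Appendix B: Proof of Theorem 4

We build an e-variable $H$ and a nonnegative test function on which $H$ scores much higher than any decreasing bet.

Fix a small $\varepsilon\le1/8$ and an integer $L\ge L_0(\varepsilon)$. All $O(\cdot)$ constants are absolute. Use $N=\lfloor\varepsilon\sqrt L/4\rfloor$ blocks of $3L$ rounds. Block $j$ has rate

$$
\theta_j=\varepsilon-2(j-1)/\sqrt L\in[\varepsilon/2,\varepsilon].
$$

Split a block into thirds. Let $Y_k$ be the sum of $(x_t-\theta_j)/\sqrt L$ over its $k$th third, and let $\Sigma_j=Y_1+Y_2+Y_3$.

We use one normal approximation. Suppose that $n\le3L$ signs have conditional means $u_t$ with $\sum u_t^2=O(\varepsilon^2L)$ surely. Then

$$
\mathbb E\exp\Big\{\mathrm i\sum_{t\le n}(x_t-u_t)/\sqrt L\Big\}=e^{-n/(2L)}+O(\varepsilon). \tag{15}
$$

Indeed, each conditional characteristic function equals $e^{-1/(2L)}+O(u_t^2/L+L^{-3/2})$, and telescoping adds up these errors.

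### B.1 The E-Variable

Let $Z=2+e^{-3/2}+C_0\varepsilon$, and define

$$
H=\prod_{j\le N}H_j,\qquad H_j=\frac{2+\cos\Sigma_j}{Z}\prod_{t\in\text{block }j}(1+\theta_jx_t).
$$

We claim that $\mathbb E H\le1$ under every null model, if $C_0$ is a large enough absolute constant.

Fix a null model. Put $s_j=-\sum_{t\le3Lj}\delta_t\ge0$, and let $V_j$ be the sum of $\delta_t^2$ over block $j$. Write $\theta$ for the rate of the current block. Using $\log(1+v)\le v-v^2/4$ for $-1<v\le1$ and summation by parts,

$$
\prod_t(1+\theta\delta_t)\le\exp\Big\{-\frac2{\sqrt L}\sum_js_j-\frac{\varepsilon^2}{16}\sum_jV_j\Big\}. \tag{16}
$$

Change measure by the martingale $\prod_t(1+\theta x_t)/(1+\theta\delta_t)$, and write $\tilde{\mathbb E}$ for the new expectation. The conditional means become $u_t=(\theta+\delta_t)/(1+\theta\delta_t)$, and

$$
|u_t-\theta-(1-\theta^2)\delta_t|\le\delta_t^2.
$$

Let $R_j$ be the sum of $(x_t-u_t)/\sqrt L$ over block $j$. Then $|\Sigma_j-R_j|\le(s_{j-1}+s_j+V_j)/\sqrt L$. The function $\log(2+\cos(\cdot))$ is 1-Lipschitz. So for large $L$, (16) gives

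$$
\mathbb EH\le\tilde{\mathbb E}\prod_j\frac{(2+\cos R_j)\,e^{-\varepsilon^2V_j/32}}Z.
$$

Condition on the start of block $j$. If $V_j>\varepsilon^2L$, the $j$th numerator is at most $3e^{-\varepsilon^4L/32}=O(\varepsilon)$. Otherwise the block agrees with a modified block that switches to fair signs just before the running sum of $\delta_t^2$ would exceed $\varepsilon^2L$. Equation (15) applies to the modified block. Since $2+\cos\ge0$, the numerator has conditional mean at most $2+e^{-3/2}+O(\varepsilon)\le Z$. This proves the claim.

### B.2 The Test Function

For block $j$, define

$$
h_j=\mathbf 1\Big\{\sum_{\text{first third}}x_t\le1.3\,\varepsilon L\Big\}\,(51+\cos Y_2+Y_3-Y_1)_+.
$$

Let $\mathbb E_0$ denote expectation under fair signs. Then $Z\,\mathbb E_0[H_jh_j]$ is the mean of $(2+\cos\Sigma_j)h_j$ under IID signs with mean $\theta_j$.

To bound it below, drop the positive part. Removing the indicator then costs $O(\varepsilon)$ for large $L$, by the Chebyshev and Cauchy–Schwarz inequalities. The term $Y_3-Y_1$ contributes zero by symmetry. The remaining terms are trigonometric, so the expansion behind (15) lets us replace the $Y_k$ by independent standard normals at a cost $O(\varepsilon)$. For these,

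$$
\operatorname{Cov}(\cos\Sigma_j,\cos Y_2)=\tfrac12(e^{-1}+e^{-3})-e^{-2}>0.03\,(2+e^{-3/2}).
$$

Therefore

$$
\mathbb E_0[H_jh_j]\ge51+e^{-1/2}+0.03-O(\varepsilon). \tag{17}
$$

### B.3 Decreasing Bets Score Less

Fix a decreasing bet and the history before block $j$. Let $B^{(j)}$ be the product of its factors over the block. We show that

$$
\mathbb E_0[B^{(j)}h_j\mid\text{past}]\le51+e^{-1/2}+0.01+O(\varepsilon). \tag{18}
$$

Put $v_t=\lambda_t\gamma_t$, and now let $u_t=\lambda_t/(1-v_t)\in[0,1]$. Each factor equals $e^{v_t}(1-v_t)(1+u_tx_t)$. With $\omega_t=\min(|v_t|,1)$, we have $e^{v_t}(1-v_t)\le e^{-\omega_t^2/4}$. Let $\Omega$ be the sum of $\omega_t^2$ over the block. The left side of (18) is then at most $\mathbb E^u[e^{-\Omega/4}h_j]$, where under $\mathbb E^u$ the signs have conditional means $u_t$.

Let $U_k$ be the sum of $(x_t-u_t)/\sqrt L$ over the $k$th third. These variables are centered and orthogonal, with second moments at most one. Let $a\ge b$ be the rates in the first rounds of the middle and last thirds.

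*Case $a>2\varepsilon$.* Throughout the first third, $u_t\ge\lambda_t/(1+\lambda_t)\ge1.6\varepsilon$. So $h_j>0$ forces $U_1\le-0.3\varepsilon\sqrt L$. Since $h_j\le52+2\sqrt L$, Chebyshev's inequality bounds the contribution of this case by $O(\varepsilon^{-2}L^{-1/2})=O(\varepsilon)$.

*Case $a\le2\varepsilon$.* In the first third, $u_t\ge a(1-\omega_t)\ge a-2\varepsilon\omega_t$. In the other two thirds, $u_t\le3\varepsilon$ and $|u_t-\lambda_t|=u_t|v_t|\le3\varepsilon\omega_t$. The rates lie in $[b,a]$ in the middle third and are at most $b$ in the last. Hence

$$
Y_3-Y_1\le U_3-U_1-\sqrt L(a-b)+\frac{3\varepsilon}{\sqrt L}\sum_{\text{outer thirds}}\omega_t,
$$

$$
\cos Y_2\le\cos\big(U_2+\sqrt L(a-\theta_j)\big)+\sqrt L(a-b)+\frac{3\varepsilon}{\sqrt L}\sum_{\text{middle third}}\omega_t.
$$

The terms in $a-b$ cancel when we add. Put $\chi=\mathbf 1\{a\le2\varepsilon\}\cos(U_2+\sqrt L(a-\theta_j))$. By Cauchy–Schwarz, in this case

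$$
h_j\le(51+\chi+U_3-U_1)_++3\varepsilon\sqrt{3\Omega}.
$$

The last term contributes $O(\varepsilon)$, because $\sqrt\Omega\,e^{-\Omega/4}\le1$. The rate $a$ is known after the first third, so (15) gives $\mathbb E^u\chi\le e^{-1/2}+O(\varepsilon)$. Finally, $(s-50)_+\le s^2/200$ implies

$$
\mathbb E^u(51+\chi+U_3-U_1)_+\le51+\mathbb E^u\chi+\mathbb E^u(U_1-U_3-50)_+\le51+\mathbb E^u\chi+0.01.
$$

This proves (18).

### B.4 Conclusion

Fix $\varepsilon$ so small that the right side of (17) exceeds that of (18) by a factor $r>1$. Multiply over the blocks. Later factors of a decreasing bet have conditional mean at most one under fair signs. So for every mixture $M$ and every $t\ge3LN$,

$$
\mathbb E_0\Big[H\prod_jh_j\Big]\ge r^N\,\mathbb E_0\Big[M_t\prod_jh_j\Big].
$$

Hence some path has $H\ge r^NM_t$.

For each large $t$, let $H^{(t)}$ be the variable built with the largest $L$ such that $3LN\le t$. Then $N$ is at least a constant multiple of $t^{1/3}$. Set $H^{(t)}=1$ for smaller $t$, and define

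$$
E_t=\sum_{s=1}^t\frac{H^{(s)}}{s(s+1)}.
$$

This process is positive and increasing, and its limit has mean at most one under every null model. It is therefore an e-process. It has the stated property for a small enough $c>0$. $\square$

## Appendix C: Proofs of the Corollaries

### C.1 Proof of Corollary 1

At horizon $n$, the sequence $\boldsymbol\lambda^*$ of Section A.2 is nonrandom. Use centers $m_i(\lambda_i^*)$, and rate zero after round $n$. The gap is zero, so this decreasing bet $B^{[n]}$ equals $W_n(\boldsymbol\lambda^*)$ from time $n$ on. Its expected logarithm is $J_n$.

Conversely, let $P^*$ be the product of the laws $P_{i,\lambda_i^*}$, continued by the outcomes $y_*$. It is a null model, and $\mathrm{KL}(Q\|P^*)=J_n$ on $\mathcal F_n$. Jensen's inequality gives $\mathbb E_Q\log E_n\le J_n$. This proves part 1.

For part 2, let $\tau$ be the first time that $E$ reaches a level $v>1$. The same argument gives

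$$
Q(\tau\le n)\log v\le\mathbb E_Q\log(1+E_{\tau\wedge n})\le J_n+\log2.
$$

Let $n\to\infty$ and then $v\to\infty$.

For part 3, the optimal rates are uniformly bounded. So (11) bounds the variance of $\log B_n^{[n]}$ by a constant times $J_n$, and $B_n^{[n]}\to\infty$ in probability. Choose $n_j$ with $Q(B_{n_j}^{[n_j]}<4^j)\le2^{-j}$. By the Borel–Cantelli lemma, $\sum_{j\ge1}2^{-j}B_t^{[n_j]}\to\infty$ almost surely. $\square$

### C.2 Proof of Corollary 2

Extend $Q$ to a two-sided stationary law with shift $T$. The conditional law of $y_0$, given $z_0$ and the previous $j$ rounds, converges almost surely as $j\to\infty$. For fixed $u$, the value $m(u)$ is continuous in the outcome law. This follows from (5), since $\mathbb E_Q[1/(x+\kappa)]$ is continuous in $Q$ and strictly decreasing in $\kappa>-\underline d$.

Breiman's (1957) ergodic theorem says that $t^{-1}\sum_{i\le t}f_i\circ T^i\to\mathbb Ef$ almost surely whenever uniformly bounded $f_i$ converge almost surely to $f$. It gives $t^{-1}\sum_{i\le t}m_i(u)\to\mathbb E_Q\bar m(u)$ for each $u$. The integrand of (1), divided by $t$, therefore converges to $(\mathbb E_Q\bar m(u))_+$. It is at most one and vanishes outside a fixed bounded interval. Fubini's theorem and dominated convergence give $J_t/t\to\Gamma(Q)$ almost surely.

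Ryabko (1988) constructs a law $R$ on sequences over a finite alphabet, positive on all finite strings, such that $t^{-1}\log(dQ/dR)|_{\mathcal F_t}\to0$ almost surely for every stationary ergodic $Q$. Take its conditional outcome laws as the working model. The joint log-ratio is $\mathrm{Reg}_t$ plus the corresponding log-ratio for the contexts. The latter is almost surely bounded below, because the exponential of its negative is a nonnegative $Q$-supermartingale. Hence $\limsup\mathrm{Reg}_t/t\le0$.

Both claims now follow from Theorem 1, by dividing by $t$ and letting $\eta$ and $\beta$ tend to zero. $\square$
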